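# Preferred and Random Explanations via Support Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar and Muñiz explain a model of a logic program by an acyclic support graph. A model may have exponentially many such explanations, and we study three ways of handling them: finding one of least additive cost, estimating their number, and drawing one at random. The *non-linearity* of an explanation counts the recursive premises of those rule applications that have several recursive premises or several possible conclusions. For each fixed $k$ and every finite program, disjunctive or not, we solve the three tasks in polynomial time over the explanations of non-linearity at most $k$. Optimisation is exact and deterministic, while counting and sampling are randomised and approximate. We then classify all classes of positive programs that are closed under renaming, deleting rules or atom occurrences, and adding facts or rules $p\leftarrow q$. If such a class includes one of five explicit families, none of the tasks has a polynomial algorithm unless NP = RP, even for stable models. Otherwise, all three can be solved in polynomial time, with no restriction on the explanations.

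## 1 Introduction

Explanation tools for Answer Set Programming (ASP) must decide which of many valid reasons to show. In the approach of Cabalar and Muñiz (2023), which underlies the tool `xclingo`, an explanation assigns a different supporting rule to each true atom without creating a cycle. They proved that every stable model has an explanation and observed that it may have exponentially many. They also proposed treating explanations as solutions of a search problem, leaving minimisation and preferences for future work.

This note asks when that choice can be made efficiently. A user may attach costs to rules and request a cheapest explanation. She may want a random sample that does not reflect the heuristics of a solver, or ask how many explanations rely on a given rule.

Suppose first that every recursive rule has one head atom and one recursive premise. Explanations are then the common bases of two matroids, and matroid algorithms apply. A single rule $p\leftarrow q_1\wedge q_2$ inside a loop breaks this correspondence, because both premises must be derived without using $p$. As we will see, exact counting then passes from a determinant to an NP-hard problem, even without disjunction.

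We show that optimisation, approximate counting and sampling survive any fixed number of such premises. The tool is a two-sided estimate of the number of explanations by hitting probabilities of random walks (Theorem 1). For every finite program, it yields algorithms with exponent $O(k+1)$ over the explanations of non-linearity at most $k$ (Theorem 2). For optimisation, this exponent is best possible up to a logarithmic factor under the Exponential Time Hypothesis. Among the classes of positive programs with the closure properties listed above, these algorithms cover every tractable case, unless NP = RP (Theorem 3).

Section 2 introduces the definitions and proves the estimate. Section 3 supplies a sampler for matroid intersection, which we do not claim as new. Section 4 gives the algorithms and Section 5 the classification. Section 6 discusses related work, and Section 7 concludes.

## 2 Explanations as Forests with Junctions

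All programs are finite and ground. A rule $r$ has a unique label, a set $H(r)$ of head atoms read disjunctively, a set $B^+(r)$ of positive body atoms, and possibly some negated or doubly negated body atoms. A program without negation is *positive*.

Let $I$ be a classical model of a program $P$. A rule $r$ *supports* $p\in I$ if $p\in H(r)$ and $I$ satisfies the body of $r$. An *explanation* of $I$ assigns a supporting rule to each atom of $I$, subject to two conditions: no rule is assigned twice, and the edges $(q,p)$ with $q$ in the positive body of the rule of $p$ form an acyclic graph. We write $n=|I|$, and $s$ for the size of the input, with numbers in binary.

**Definition 1 (Option, non-linearity).** An *option* is a pair $(r,p)$ such that $r$ supports $p$ and $p\notin B^+(r)$. The *dependency graph* on $I$ has an edge $(q,p)$ whenever $q\in B^+(r)$ for some option $(r,p)$. The set $\mathit{Rec}(r,p)$ of *recursive premises* consists of the atoms of $B^+(r)$ in the strongly connected component of $p$. The option $(r,p)$ is

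* an *entry* if $\mathit{Rec}(r,p)=\emptyset$;
* a *step* if $|\mathit{Rec}(r,p)|=1$ and $r$ has no other option;
* a *junction* otherwise.

The *non-linearity* $\mathit{nl}(G)$ of an explanation $G$ is the sum of $|\mathit{Rec}(r,p)|$ over the junctions that it uses. □

In a program without positive loops, all options are entries, whatever disjunctions occur. The usual linear definition of reachability adds only steps.

**Proposition 1.** *The explanations of $I$ are the sets that contain one option per atom, use no rule twice, and have no cycle among the edges $(q,p)$ with $q\in\mathit{Rec}(r,p)$.*

*Proof.* Assigning $r$ to $p\in B^+(r)$ creates a self-loop, so only options can be used. Any cycle formed by options is a cycle of the dependency graph, and so stays in one component. □

Options may carry rational *costs*, which are added, or non-negative rational *weights*, which are multiplied. We write $c(G)$ and $w(G)$ for the cost and weight of a set of options. Options of weight zero are deleted. When options are deleted, the remaining ones keep their kinds and their sets $\mathit{Rec}$.

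**Example 1.** A plant $p$ needs two stations to be powered in order to start, and it can then feed the whole network:

$$
\begin{array}{llll}
\ell_1: z & \ell_2: q_1\leftarrow z & \ell_3: q_2\leftarrow z & \ell_4: p\leftarrow q_1\wedge q_2\\
\ell_5: z\leftarrow p & \ell_6: q_1\leftarrow p & \ell_7: q_2\leftarrow p
\end{array}
$$

Here $(\ell_1,z)$ is an entry, $(\ell_4,p)$ is a junction, and the other options are steps. If the premises of $\ell_4$ are ignored, there are eight acyclic assignments. Only one of them is an explanation. With more stations between $z$ and each $q_i$, all of which can be fed by $p$, this proportion becomes exponentially small. □

For the rest of the section, fix a *junction set* $J$: a set of junctions with distinct rules, distinct atoms, and at most $k$ recursive premises in total. Let $A$ be its set of atoms. For $p\in A$, let $R_p$ be the recursive premises of its junction, and put $Q=\bigcup_{p\in A}R_p$. Thus $|A|,|Q|\le k$.

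**Definition 2 (Frame).** A *frame* chooses an entry or a step for each atom of $I\setminus A$, so that no rule is used twice, no rule of $J$ is used, and the steps form no cycle. The recursive premise of a chosen step is the *parent* of its atom. If $S$ is the set of atoms that receive entries, the steps form a spanning forest with roots $A\cup S$.

For $Y\subseteq I\setminus A$, let $\Phi(Y)$ be the total weight of the frames with $Y\subseteq S$. Let $W_J$ be the total weight of the frames $F$ for which $F\cup J$ is an explanation. □

**Proposition 2.** *The frames with $Y\subseteq S$ are the common independent sets of size $|I\setminus A|$ of two matroids with polynomial-time independence tests.*

*Proof.* The ground set consists of the entries and steps of atoms outside $A$, excluding the steps of atoms in $Y$ and the options that use a rule of $J$. The first matroid allows at most one option per atom. The second is the direct sum of the graphic matroid of the steps and the partition matroid that allows at most one entry per rule. When each atom has at most one parent, undirected and directed cycles coincide. Steps share their rules with no other option. □

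If a frame exists, truncating both matroids makes the frames their common bases.

We use two classical facts. Fix the entries of some frame, and hence $S$. The *random forest* for these entries is a spanning forest of steps with roots $A\cup S$, drawn with probability proportional to its weight.

First, the total weight of these forests is a determinant (Tutte 1948). Prescribing a step amounts to deleting the other steps of its atom. So, in polynomial time, we can compute the probability that the random forest contains given steps, and draw it conditionally on containing them.

Second, consider the following *walk*. From an atom outside $A$ that has steps, it picks one of them with probability proportional to its weight and moves to its recursive premise. At any other atom it halts. The walk does not depend on $S$. By the theorem of Wilson (1996), the random forest can be generated as follows. Start with the roots and take the atoms in any order. From each atom, run an independent walk until it meets the current forest, erase its loops chronologically, and add the resulting path.

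Let $h(x,y)$ be the probability that the walk from $x$ visits $y$. For a path $\gamma$ of steps from $x$ to $y$, let $\mathit{le}(\gamma)$ be the probability that the walk visits $y$ and that its loop erasure, up to the first such visit, is $\gamma$. Then $\sum_\gamma\mathit{le}(\gamma)=h(x,y)$.

**Definition 3 (Skeleton).** A *skeleton* $\tau$ consists of a set $X$ with $A\cup Q\subseteq X\subseteq I$ and $|X\setminus(A\cup Q)|\le k$, and a partial map $\sigma$ from $X\setminus A$ to $X$. We require that the edges $(\sigma(x),x)$, together with the edges $(q,p)$ for $p\in A$ and $q\in R_p$, form an acyclic graph. Let $Y_\tau$ be the set of atoms of $X\setminus A$ where $\sigma$ is undefined, and put

$$
\mathit{val}(\tau)=\Phi(Y_\tau)\prod_{x\in\operatorname{dom}\sigma}h(x,\sigma(x)).\qquad\Box
$$

There are at most $N=(n+1)^{3k}$ skeletons.

Each explanation $F\cup J$ determines one. Let $\Gamma$ be the union of the forest paths from the atoms of $Q$ to their roots. Let $X$ consist of $A\cup Q$, these roots, and the atoms with at least two children in $\Gamma$. If the paths are added one at a time, each contributes at most one new atom to $X\setminus(A\cup Q)$.

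For a non-root $x\in X$, let $\sigma(x)$ be the next atom of $X$ on the way to its root, and let $\gamma_x$ be the path from $x$ to $\sigma(x)$. These paths partition the steps of $\Gamma$. A cycle in the resulting graph would expand to a cycle in the explanation. So we obtain a skeleton $\tau$, and $Y_\tau\subseteq S$.

**Lemma 1.** *The random forest for the entries of $F$ contains $\Gamma$ with probability at most $\prod_x\mathit{le}(\gamma_x)$.*

*Proof.* Begin Wilson's procedure with the atoms of $\operatorname{dom}\sigma$, taking $\sigma(x)$ before $x$ unless it is a root. The forest contains $\Gamma$ exactly when each of these walks adds its path $\gamma_x$. Suppose the earlier walks have done so. Then $\sigma(x)$ is in the current forest. To add $\gamma_x$, the walk from $x$ must stop at its first visit to $\sigma(x)$, with loop erasure $\gamma_x$. This has probability at most $\mathit{le}(\gamma_x)$. □

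**Theorem 1.** *For every junction set $J$ and all positive real weights,*

$$
\max_\tau\mathit{val}(\tau)\ \le\ W_J\ \le\ \sum_\tau\mathit{val}(\tau),
$$

*where an empty maximum is zero.*

*Proof.* For the upper bound, fix $\tau$ and a choice of entries with $Y_\tau\subseteq S$. Sum Lemma 1 over all possible paths $\gamma_x$. The random forest then gives an explanation with skeleton $\tau$ with probability at most $\prod_x h(x,\sigma(x))$. Multiply by the total weight of the frames with these entries, and sum over the entries and over $\tau$.

For the lower bound, fix again $\tau$ and the entries of a frame with $Y_\tau\subseteq S$. Take an independent walk from each $x\in\operatorname{dom}\sigma$. With probability $\prod_x h(x,\sigma(x))$, every one of them visits its target $\sigma(x)$. Use these walks to begin Wilson's procedure, processing $X$ in a topological order of the skeleton. We show that, on this event, the result is an explanation.

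Define the *founded* atoms inductively. The atoms of $S$ are founded. An atom with a founded parent is founded. An atom $p\in A$ is founded if all of $R_p$ is. We maintain two invariants: every processed atom is founded and lies in the current forest, and every atom of the current forest outside $A$ is founded.

An atom of $Y_\tau$ lies in $S$, and an atom $p\in A$ is processed after all of $R_p$. So both cases preserve the invariants. Now take $x\in\operatorname{dom}\sigma$. If $x$ is already in the forest, it is founded. Otherwise its walk first meets the forest at some atom $y$, no later than its visit to $\sigma(x)$. If $y\notin A$, then $y$ is founded. If $y\in A$, the walk halts at $y$, so $y=\sigma(x)$, which is also founded. In both cases, every atom on the new path is founded.

At the end, all roots are founded. Hence all atoms of the completed frame are founded, and there is no cycle. Summing over the entries gives $W_J\ge\mathit{val}(\tau)$. □

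The lower bound does not need the walks to be disjoint, since a collision only gives an atom an earlier proof. In Example 1, the skeleton with $\sigma(q_1)=\sigma(q_2)=z$ has value $4\cdot\frac12\cdot\frac12=1=W_J$.

## 3 An algorithm to sample frames

By Proposition 2, counting and sampling frames reduce to the next result. We recall both its statement and the plan of its proof from a preprint on common bases (OpenAI 2026). Since we cite that work from memory, we include a complete proof. The notation of this section is local to it.

**Proposition 3.** *Let two matroids of equal rank on the same ground set be given by polynomial-time independence tests, with positive rational weights on the elements. In time polynomial in the input size and $1/\varepsilon$, a randomised algorithm estimates the total weight of their common bases within relative error $\varepsilon$, with probability at least $1-\varepsilon$. If a common base exists, it also draws one within total variation distance $\varepsilon$ of the weighted distribution.*

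*Proof.* Existence can be tested by matroid intersection (Edmonds 1979), so assume that a common base exists. Let the ground set be $\{1,\dots,m\}$, with $m\ge3$. Replace each $i$ by a *pair* $\{i^+,i^-\}$. Let $\mathit{rk}$ be the rank function of the direct sum of the first matroid, on the elements $i^+$, and the dual of the second, on the elements $i^-$. For $0<q\le1$ and $|B|=m$, put

$$f(B)=q^{m-\mathit{rk}(B)}\prod_{i^+\in B}w_i .$$

A *transversal* contains one element of each pair. The transversals of rank $m$ correspond to the common bases. Let $Z$ be the total $f$-weight of all transversals, and $\mu$ the induced distribution on them.

If $T$ is a set of pairs disjoint from a set $C$, and $|C|+|T|=m$, write $f(C;T)=\sum_\beta f(C+\beta)$. Here $+$ denotes union, and $\beta$ picks one element from each pair of $T$.

*Step 1: signature.* Consider a multiaffine form of degree $m$ in which every squarefree monomial of that degree has a positive coefficient. It is *Lorentzian* if each partial derivative of order $m-2$ has a Hessian with at most one positive eigenvalue. In that case, the same eigenvalue bound holds for every quadratic obtained from it by derivatives in non-negative directions and non-negative linear substitutions (Brändén and Huh 2020, Section 2).

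The form $\sum_B f(B)x^B$ is Lorentzian. Indeed, differentiate it by $m-2$ distinct elements. After a positive diagonal scaling, the Hessian has zero diagonal, the value $q$ between parallel non-loops of the contracted matroid, and the value $1$ elsewhere. This is the all-ones matrix minus a positive semidefinite matrix.

Now differentiate by $C$, apply $\partial_{t^+}+\partial_{t^-}$ for each $t\in T$, and set the variables of these pairs to zero. For $|C|+|T|=m-2$, it follows that the matrix

$$H_{ab}=f(C+a+b;T)\quad(a\ne b),\qquad H_{aa}=0,\tag{1}$$

indexed by the remaining elements, has at most one positive eigenvalue.

*Step 2: ratios.* An $m$-set has *type* $(i,j)$ if it misses pair $i$, contains pair $j$, and meets every other pair once. Let $C$ be a partial transversal, and call the pairs that it misses *free*. For free $i\ne j$, let $c_{ij}$ be the weight of the sets of type $(i,j)$ that extend $C$. Let $z$ be the weight of the transversals that extend $C$. Put $\rho^C_{ij}=c_{ij}/z$ and $\rho^C_{ii}=1$, omitting $C$ when it is empty. We claim that

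$$\rho^C_{ij}\,\rho^C_{jl}\le\rho^C_{il}.\tag{2}$$

For distinct $i,j,l$, fix $C$, sum out the other free pairs as above, and set all variables outside the three pairs to zero. Identify the two variables in each of these pairs, and differentiate by the variable of $l$. The Hessian is

$$\begin{pmatrix}2c_{ji}&z&2c_{jl}\\ z&2c_{ij}&2c_{il}\\ 2c_{jl}&2c_{il}&0\end{pmatrix}.$$

It has exactly one positive eigenvalue, so its determinant is non-negative. This gives $c_{ij}c_{jl}\le z\,c_{il}$. Keeping only two pairs gives $4c_{ij}c_{ji}\le z^2$ in the same way. The other cases of (2) are trivial.

*Step 3: transport.* Let $|C|+|T|=m-1$. Let $d$ be a real function on some elements outside $C$ and outside the pairs of $T$, with $\sum_a d(a)f(C+a;T)=0$. For $t\in T$, put

$$E_t=-\sum_{a\ne a'}d(a)d(a')\,f(C+a+a';T-t),$$

summing over ordered pairs. Let $\beta_t$ be the element of pair $t$ that $\beta$ omits. We claim that $d$ has, for each $\beta$, an extension $d_\beta$ to the elements $\beta_t$ such that:

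* (a) $\sum_e d_\beta(e)f(C+\beta+e)=0$;
* (b) $d_\beta(\beta_t)$ changes sign when $\beta$ is switched on pair $t$;
* (c) $\sum_\beta d_\beta(\beta_t)^2f(C+\beta+\beta_t)\le E_t$.

We use induction on $|T|$, the empty case being immediate. Pick $u=\{b,b'\}\in T$, and let $H$ be the matrix (1) for $C$ and $T-u$. Put $\kappa=\sum_a d(a)H_{ab}/H_{bb'}$. Apply the induction hypothesis, with the pairs $T-u$, to $C+b$ with the new value $d(b')=-\kappa$, and to $C+b'$ with the new value $d(b)=\kappa$. Both instances have zero weighted sum, and (a) and (b) follow.

For $t\ne u$, the two new values of $E_t$ add up to the old one, because the terms containing $\kappa$ cancel. This gives (c) for $t$. For $t=u$, the left side of (c) is $2\kappa^2H_{bb'}$. The vector $v=d+\kappa(\mathbf 1_b-\mathbf 1_{b'})$ is $H$-orthogonal to $\mathbf 1_b+\mathbf 1_{b'}$, on which $H$ is positive. Hence $0\ge v^{\mathsf T}Hv=2\kappa^2H_{bb'}-E_u$, as required.

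*Step 4: a Markov chain.* Suppose we know multipliers $\theta_{ij}$ with $1/4\le\theta_{ij}\rho_{ij}\le4$. Let $\tilde f=f$ on the set $\mathcal T$ of transversals, $\tilde f=\theta_{ij}f$ on type $(i,j)$, and $\tilde f=0$ elsewhere. Let $\pi=\tilde f/\tilde Z$ be its normalisation. Then $\pi(\mathcal T)\ge1/(4m^2)$, and each type has probability at least $1/(16m^2)$.

The chain $M$ removes a uniformly random element, leaving a set $D$, and adds an element $e\notin D$ with probability proportional to $\tilde f(D+e)$. It is irreducible, reversible for $\pi$, and positive semidefinite. Its Dirichlet form is $\mathcal E(g)=\mathcal V/(m\tilde Z)$, where

$$\mathcal V=\sum_D V(D),\qquad V(D)=\min_{y\in\mathbb R}\sum_e\tilde f(D+e)\,(g(D+e)-y)^2 .$$

Let $C$ be a partial transversal, and let $T$ contain all its free pairs except one pair $i$. Take distinct $a,a'$ outside $C$ and outside the pairs of $T$. Write $z_a=f(C+a;T)$. Let $g_a$ be the $f$-weighted mean of $g$ over the sets $C+a+\beta$, and $\theta_a$ their common multiplier, which is $1$ for transversals.

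Apply Step 3 with $d(a)=1/z_a$ and $d(a')=-1/z_{a'}$. By (b),

$$g_a-g_{a'}=\sum_{\beta,e}d_\beta(e)\,f(C+\beta+e)\,g(C+\beta+e).$$

By (a), we may subtract from $g$ a separate constant for each $\beta$. Cauchy–Schwarz and (c) then give

$$(g_a-g_{a'})^2\le\Big(\frac1{\theta_az_a}+\frac1{\theta_{a'}z_{a'}}+\sum_{t\in T}\frac{2f(C+a+a';T-t)}{\theta_{it}\,z_az_{a'}}\Big)\sum_\beta V(C+\beta).\tag{3}$$

Reveal a $\mu$-random transversal one pair at a time. After $C$ has been revealed, the relation $\rho_{it}\rho^C_{ti}>1$ on free pairs is irreflexive, and it is transitive by (2). So some free pair $i=\{a,a'\}$ satisfies $\rho_{it}\rho^C_{ti}\le1$ for every free $t$. Reveal that pair next.

This node of the decision tree contributes $\frac{z_az_{a'}}{z_a+z_{a'}}(g_a-g_{a'})^2$ to $Z\operatorname{Var}_\mu g$. By (3), the contribution is at most $8m\sum_\beta V(C+\beta)$. A set $D$ is charged only at the node reached by following $D$ until its missing pair is queried. Therefore

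$$Z\operatorname{Var}_\mu g\le8m\mathcal V.\tag{4}$$

Next fix a type $(i,j)$. Choose $a$ in pair $i$ and $b$ in pair $j$ that occur together with $\mu$-probability at least $1/4$. Apply (3) with $C=\{b\}$ and with $a'$ the partner of $b$. Then $g_{a'}$ is the mean of $g$ on type $(i,j)$. Since $f(C+a+a';T-t)\le Z\rho_{tj}$, inequality (2) bounds the bracket by $32m/Z$. Also $(g_a-\mu(g))^2\le32m\mathcal V/Z$ by (4).

So the mean on every type has squared distance at most $128m\mathcal V/Z$ from $\mu(g)$. The same holds for $\pi(g)$, which is a convex combination of these means and $\mu(g)$. Together with (4), this gives

$$\|\mathbf 1_{\mathcal T}\,g\|_\pi^2\le136m^2\,\mathcal E(g)\qquad\text{whenever }\pi(g)=0.\tag{5}$$

*Step 5: sampling.* Observe $M$ only at its visits to $\mathcal T$. The resulting chain is reversible for $\mu$, and its Dirichlet form is $\mathcal E/\pi(\mathcal T)$ evaluated on harmonic extensions. By (4), its lazy version has spectral gap $\Omega(m^{-2})$.

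Start it from a distribution with density at most $2$ relative to $\mu$. This bound persists along the chain. By Kac's return-time formula, each move takes at most $2/\pi(\mathcal T)\le8m^2$ moves of $M$ in expectation. Aborting long runs, we obtain a sample within distance $\eta$ of $\mu$ in time polynomial in the input size and $1/\eta$.

From a sample of $\mu$, run $M$ for a uniformly random number of moves in $\{0,\dots,L-1\}$, and call this kernel $K$. The spectrum of $M$ lies in $[0,1]$, so $\mathcal E(Kg)\le\|g\|_\pi^2/L$. For $\pi(g)=0$, inequality (5) gives

$$|\mu(Kg)|\le2m\sqrt{136m^2/L}\;\|g\|_\pi.$$

Hence the result is within distance $O(m^2/\sqrt L)$ of $\pi$.

*Step 6: annealing.* Start with $q=1$ and unit weights, where $\mu$ is uniform, $Z=2^m$ and $\rho_{ij}=1/4$. Move in polynomially many stages to the given weights, and to a value of $q$ at which the transversals of smaller rank have probability at most $\varepsilon/10$. Let each stage change every $f(B)$ by a factor in $[3/4,4/3]$.

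Each distribution $\mu$ then has density at most $2$ relative to the next one. Using stored multipliers, Step 5 carries a fresh sample through all the stages reached so far, and the errors merely add. At each stage, polynomially many fresh samples of $\pi$ estimate the type frequencies, and hence all $\rho_{ij}$ within a factor $2$. This provides valid multipliers for the next stage.

Samples of $\mu$ estimate the ratio of consecutive values of $Z$, which is the mean of a quantity in $[3/4,4/3]$. With inverse-polynomial errors at each stage, the product of these estimates, multiplied by $2^m$, has the required accuracy. So does a sample from the last stage, replaced by a fixed common base if its rank is smaller than $m$. □

## 4 Algorithms to choose explanations

Let $\mathcal G_k$ be the set of explanations of $I$ with non-linearity at most $k$, and let $W$ be its total weight. With unit weights, $W=|\mathcal G_k|$.

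**Theorem 2.** *Let $P$ be any finite program, $I$ a classical model of $P$, and $k\ge0$.*

1. *A deterministic algorithm finds a member of $\mathcal G_k$ of least cost, or reports that $\mathcal G_k$ is empty, in time $s^{O(k+1)}$.*
2. *In time $s^{O(k+1)}\varepsilon^{-O(1)}$, a randomised algorithm estimates $W$ within relative error $\varepsilon$, with probability at least $1-\varepsilon$. If $W>0$, it also draws from $\mathcal G_k$ within total variation distance $\varepsilon$ of the distribution $w(G)/W$.*

*Proof.* Every member of $\mathcal G_k$ splits uniquely into a junction set $J$ and a frame. There are $s^{O(k+1)}$ pairs $(J,\tau)$ of a junction set and one of its skeletons.

*Part 1.* Give each option $o$ the weight $t^{c(o)}$. For a quantity that is $\Theta(t^a)$ as $t\to0^+$, call $a$ its *order*, and give zero the order $\infty$. The order of $W_J$ is the least cost of a frame that completes $J$ to an explanation. By Theorem 1, it equals the least order of $\mathit{val}(\tau)$. So it suffices to compute the orders of the factors of $\mathit{val}(\tau)$.

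The order of $\Phi(Y_\tau)$ is found by weighted matroid intersection (Edmonds 1979), using Proposition 2.

For $h(x,y)$ with $x\ne y$, let $D$ be the set of atoms other than $y$ from which the walk can reach $y$. If $x\notin D$, then $h(x,y)=0$. Otherwise, Wilson's theorem shows that $h(x,y)$ is the probability that $x$ has root $y$ in the weighted forest with roots $I\setminus D$. Its order is the least cost of such a forest in which $x$ has root $y$, minus the least cost of any such forest.

Both are minimum arborescence problems (Edmonds 1967). For the second, merge all roots. For the first, merge the roots other than $y$ into one vertex whose only possible parent is $x$, at cost zero.

Adding $c(J)$ and minimising over $(J,\tau)$ gives the optimal cost. To obtain an explanation, go through the options and delete each one whose deletion leaves this optimum unchanged.

*Part 2.* Put $U=\sum_{J,\tau}w(J)\mathit{val}(\tau)$. Theorem 1 gives

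$$W\le U\le NW.\tag{6}$$

Part 1 detects the case $W=0$, so assume $W>0$. Consider the following ideal trial.

1. Choose $(J,\tau)$ with probability $w(J)\mathit{val}(\tau)/U$.
2. Draw a frame with $Y_\tau\subseteq S$, with probability proportional to its weight. Keep only its entries.
3. For each $x\in\operatorname{dom}\sigma$, independently draw a path $\gamma_x$ from $x$ to $\sigma(x)$, with probability $\mathit{le}(\gamma_x)/h(x,\sigma(x))$.
4. Let $\alpha$ be the probability that the random forest for the chosen entries contains all these paths. Continue with probability $\min\{1,\alpha/\prod_x\mathit{le}(\gamma_x)\}$, and fail otherwise.
5. Draw the forest conditionally on containing the paths, obtaining a frame $F$. Output $F\cup J$ if it is an explanation whose skeleton and paths are $\tau$ and $(\gamma_x)$. Otherwise fail.

An explanation $G=F\cup J$ in $\mathcal G_k$ can arise from only one sequence of choices. For these choices, Lemma 1 shows that the ratio in item 4 is at most $1$. Let $\Delta$ be the total weight of the frames with the same entries as $F$. The probability of returning $G$ is

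$$
\frac{w(J)\mathit{val}(\tau)}U\cdot\frac{\Delta}{\Phi(Y_\tau)}\cdot\prod_x\frac{\mathit{le}(\gamma_x)}{h(x,\sigma(x))}\cdot\frac{\alpha}{\prod_x\mathit{le}(\gamma_x)}\cdot\frac{w(F)}{\Delta\alpha}=\frac{w(G)}U .
$$

A successful trial therefore has the desired distribution. By (6), the success probability $W/U$ is at least $1/N$. Perform $\lceil100N/\varepsilon^3\rceil$ trials. The first success provides the sample. By Chebyshev's inequality, $U$ times the fraction of successes has relative error at most $\varepsilon/2$, except with probability $\varepsilon/25$.

It remains to implement a trial. The probabilities $h$ are solutions of linear systems, and items 4 and 5 use determinants. In item 3 we do not simulate the walk, which could be exponentially long. Conditioned on visiting $y$, and stopped there, it is again a Markov chain: the probability of each step from $u$ to $v$ is multiplied by $h(v,y)/h(u,y)$. By Wilson's theorem, its loop erasure is distributed as the path from $x$ in the random spanning tree of this chain with root $y$. So determinants also give the path and its probability.

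Finally, use Proposition 3 for the values $\Phi(Y_\tau)$ and for item 2. Choose its accuracy to be a small constant times $\varepsilon$, divided by the total number of pairs and trials. Then $U$ is estimated within relative error $\varepsilon/10$ with probability $1-\varepsilon/10$, and the whole sequence of trials is within distance $\varepsilon/2$ of the ideal one. □

In a non-disjunctive program, different strongly connected components are explained independently. There, the bound $k$ may be imposed on each component separately.

The next two propositions show that the approximation and the growing exponent are both needed.

**Proposition 4.** *Counting explanations exactly is NP-hard under Turing reductions, even for stable models of positive non-disjunctive programs in which one rule has two body atoms and all others have at most one.*

*Proof.* It is NP-complete to decide whether a digraph has vertex-disjoint paths from $z$ to $q_1$ and from $p$ to $q_2$ (Fortune et al. 1980). We may delete the edges entering $z$ and $p$, and assume that every vertex is reachable from one of them.

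Take the fact $z$ and a rule $v\leftarrow u$ for each edge $(u,v)$. Let $I$ contain all vertices. If we add $p\leftarrow q_1$, the explanations correspond to the spanning forests with roots $z,p$ in which $q_1$ has root $z$. Their number is a determinant. If we instead add $p\leftarrow q_1\wedge q_2$, both $q_1$ and $q_2$ must have root $z$.

The difference counts the forests in which $q_1$ has root $z$ and $q_2$ has root $p$. It is positive exactly when the disjoint paths exist, since any two such paths extend to a spanning forest. If $I$ is not the least model of the second program, which is easy to test, the second count is zero. □

**Proposition 5.** *Under the Exponential Time Hypothesis, Part 1 of Theorem 2 cannot be achieved in time $g(k)s^{o(k/\log k)}$ for any function $g$. This holds even for stable models of positive non-disjunctive programs with costs $0$ and $1$.*

*Proof.* Under this hypothesis, binary constraint satisfaction with $k$ constraints has no algorithm with that running time (Marx 2010). Let the domain be $\{1,\dots,d\}$. Assume that each variable occurs in a constraint and that each constraint allows some pair.

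For each variable $x$ and sign $\pm$, add the fact $x^\pm_1$ and the rules $x^\pm_i\leftarrow x^\pm_{i-1}$ for $1<i\le d$, all of cost $1$. The remaining rules cost $0$. They are the fact $e_0$, all rules $x^\pm_i\leftarrow e_k$, and

$$e_j\leftarrow e_{j-1}\wedge x^+_a\wedge x^-_{d+1-a}\wedge y^+_b\wedge y^-_{d+1-b}$$

for each pair $(a,b)$ allowed by the $j$-th constraint, on variables $x,y$.

All atoms are in the least model, and every explanation has non-linearity at most $5k$. The premises selected for the atoms $e_j$ cannot depend on $e_k$. Hence each variable costs at least $d+1$ plus the difference between its largest and smallest selected values. This cost is attained by deriving its other atoms from $e_k$. So the optimum is $d+1$ per variable exactly when the instance is satisfiable. □

## 5 A dichotomy for classes of programs

We now drop the bound on non-linearity and ask which programs allow us to work with all their explanations. Passing to the reduct does not change explanations (Cabalar and Muñiz 2023, Proposition 3), so we consider positive programs.

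**Definition 4 (Closed class).** A class of positive programs is *closed* if it is preserved by renaming atoms and labels, deleting rules, deleting occurrences of atoms from heads or bodies, and adding facts $p$ or rules $p\leftarrow q$ over old or new atoms. □

A closed class thus restricts only the use of conjunction and disjunction. Consider the following programs, in which $i$ ranges over $1,\dots,k$ and different symbols denote different atoms:

$$
\begin{array}{ll}
P^1_k=\{p\leftarrow q_1\wedge\dots\wedge q_k\}&\\[2pt]
P^2_k=\{p_i\leftarrow q_i\wedge a\}&P^3_k=\{p_i\leftarrow q_i\wedge a_i\}\\[2pt]
P^4_k=\{p_i\vee q_i\leftarrow a\}&P^5_k=\{p_i\vee q_i\leftarrow a_i\}.
\end{array}
$$

**Theorem 3 (Dichotomy).** *Let $\mathcal C$ be a closed class.*

1. *Suppose that, for each $j\in\{1,\dots,5\}$, some $P^j_k$ is not in $\mathcal C$. Then, for the models of programs in $\mathcal C$, a cheapest explanation can be found, or its absence reported, in polynomial time. The total weight of all explanations can be estimated, and an explanation drawn, with the guarantees of Theorem 2 in time polynomial in $s$ and $1/\varepsilon$.*
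2. *Otherwise, finding a cheapest explanation is NP-hard on $\mathcal C$, even for stable models and rule costs $0$ and $1$. Unless NP = RP, no randomised polynomial-time algorithm estimates the number of explanations of such models within a factor $2$ with probability $3/4$, or draws one within total variation distance $1/4$ of uniform.*

*Proof of Part 1.* By closure, there is a single $k$ for which all five programs are excluded. We claim that there is a constant $K$ such that no instance has any of the following:

* (i) an option with at least $K$ body atoms;
* (ii) $K$ options with distinct atoms and distinct bodies, each body having at least two atoms;
* (iii) $K$ rules with non-empty bodies and two options each, on $2K$ distinct atoms.

Since $P^1_k$ is excluded, every option has fewer than $k$ body atoms. This proves (i).

Given a collection as in (ii), draw an edge from one option to another if the body of the first contains the atom of the second. Outdegrees are below $k$, so there is an independent set of size at least $K/(2k)$. A sufficiently large family of sets of bounded size contains $k+1$ sets whose pairwise intersections are all equal (Erdős and Rado 1960). Apply this to the bodies in the independent set, and keep $k$ of them that differ from the common intersection. If that intersection is non-empty, deleting occurrences gives $P^2_k$. If it is empty, we obtain $P^3_k$.

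Given a collection as in (iii), keep one body atom in each rule. By the same graph argument, we can select $K/3$ rules so that none of their kept body atoms is among their chosen head atoms. For large $K$, either $k$ of them share their body atom, or $k$ have distinct body atoms. This gives $P^4_k$ or $P^5_k$, and proves the claim.

Now take an instance, and greedily build maximal collections of the kinds described in (ii) and (iii). Let $Y$ be the set of atoms of their options, $\mathcal B$ the set of bodies in the first collection, and $\mathcal R$ the set of rules in the second. Call an option *special* if its atom is in $Y$ or its rule is in $\mathcal R$. An explanation uses fewer than $4K$ special options.

By maximality, a rule with a non-empty body has at most one non-special option. Also, every non-special option with at least two body atoms has its body in $\mathcal B$.

Enumerate the polynomially many sets of special options with distinct rules and distinct atoms. For each set, delete the other special options and all other options that share a rule or an atom with a chosen one. Restrict each head to the atoms of its remaining options, dropping the rules that have none. For each $B\in\mathcal B$, add to the model a new atom whose only rule has body $B$, cost $0$ and weight $1$. In every other rule with body $B$, replace the body by this atom.

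The explanations of the new instance correspond bijectively to the original explanations that use exactly the chosen special options. Costs and weights are preserved. Each rule with a non-empty body now has one option, and fewer than $5K$ rules have several body atoms. So every explanation has non-linearity below $5K^2$. Apply Theorem 2 to each instance, and take the minimum, the sum, or the weighted mixture of the results. □

*Proof of Part 2.* The class contains $P^j_k$ for some fixed $j$ and all $k$. Each program below consists of one such $P^j_k$, facts, and rules with one body atom, so it belongs to $\mathcal C$. All its atoms follow from its non-disjunctive rules, so they form its unique stable model. Rules cost $0$ unless stated otherwise.

For $j=1$, take a graph with $k$ edges. For each vertex $v$, add the fact $v$, of cost $1$, and the rule $v\leftarrow p$. For the $i$-th edge $\{u,v\}$, add $q_i\leftarrow u$ and $q_i\leftarrow v$. A vertex used to derive $q_i$ cannot depend on $p$, so it must use its fact. Conversely, any vertex cover suffices to derive $p$, and then all other vertices. The least cost is therefore the size of a minimum vertex cover.

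For $j\ge2$, take a CNF formula with $d$ non-empty clauses. For every two complementary literal occurrences, create a pair of atoms called *tokens*, one for each occurrence. Add a fact $e_0$. For each occurrence in clause $i$, add a chain of rules with one body atom, leading from $e_{i-1}$ through its tokens to $e_i$. Identify $a$ with $e_d$, and add $u\leftarrow a$ for each token $u$. Among the rules so far, those whose head is a token cost $1$.

We also give each token an option of cost $0$:

* For $j=4,5$, use the token pairs as the pairs $p_i,q_i$.
* For $j=2,3$, reserve an index $i$ for each token $u$, with partner $u'$. Add $q_i\leftarrow u'$ and $u\leftarrow p_i$.
* For $j=3,5$, also add $a_i\leftarrow a$ for all $i$.

A token that uses this option depends on $a$. Two partners cannot both use it: this would repeat a rule when $j=4,5$, and create a cycle when $j=2,3$. So each pair costs at least $1$.

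The proof of $a$ must follow one chain for each clause. If each pair costs exactly $1$, this proof misses a token of every pair. Its chains then select non-complementary literals, and the formula is satisfiable.

Conversely, given a satisfying assignment, derive $a$ along chains of true literals. In each pair, give the option of cost $0$ to one token outside this proof. Derive the other tokens outside the proof by $u\leftarrow a$. This assignment is acyclic and costs $1$ per pair. Optimisation is therefore NP-hard in all five cases.

Finally, we remove the costs. Each rule of cost $1$ has the form $u\leftarrow B$, where $B$ has at most one atom. Let $L$ exceed the number of options by $3$. Using fresh atoms, replace each such rule by

$$u\leftarrow b_1,\qquad b_i\leftarrow b_{i+1}\ \ (i<L),\qquad b_L\leftarrow B,\qquad b_i\leftarrow u\ \ (i\le L).$$

If $u\leftarrow b_1$ is used, acyclicity forces the whole chain. Otherwise the new atoms have $2^L$ assignments, all of them valid.

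If $z$ rules were replaced, each original explanation $G$ thus gives $2^{L(z-c(G))}$ new ones. There are at most $2^{L-3}$ original explanations. An estimate within a factor $2$ therefore determines the optimal cost, and at least $7/8$ of the new explanations come from optimal ones. Either algorithm would place NP in BPP, which implies NP = RP. □

**Example 2.** Consider the programs with any number of disjunctive facts and rules $p\leftarrow q$, plus any number of rules $p_i\leftarrow a\wedge b$ that all share one body. These programs, with their simplifications, fall under Part 1. If the second premise may vary, as in $p_i\leftarrow a\wedge b_i$, the class falls under Part 2. The same happens if the disjunctive facts may have one common premise. □

## 6 Related work

Support graphs and explanations are due to Cabalar and Muñiz (2023), who compute them with an ASP encoding. Aguado et al. (2025) relate the models that have an explanation to other semantics for disjunction, and show that deciding their existence is NP-complete. Eiter et al. (2026) survey the area. Erdem and Öztok (2015) study shortest and diverse explanations of an atom, Zhao et al. (2019) compute Datalog proofs of least height, and Calautti et al. (2023) study the complexity of why-provenance. These last three works concern the proof of one atom. We know of no earlier classification for optimising, counting or sampling the explanations of a whole model.

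For non-disjunctive programs, finding a cheapest explanation is the same combinatorial problem as learning a Bayesian network from scored parent sets. That problem is polynomial with one parent per vertex (Edmonds 1967) and NP-hard with two (Chickering 1996). The closest algorithmic result we know is by Gaspers et al. (2015). They use matroid intersection to optimise over the polytrees that become branchings after a fixed number of edge deletions. A polytree has no undirected cycle, which is a matroid condition, and it cannot share a subproof as in Example 1. Theorem 1 allows such sharing, and it also yields counting and sampling.

Several ingredients have well-known origins. Decomposing a tree at its branching points goes back at least to Dreyfus and Wagner (1971). The upper estimate in Theorem 1 is a tree-graph bound in the sense of Aizenman and Newman (1984), and Benjamini et al. (2004) use Wilson's theorem for related estimates in lattices. Our rejection scheme follows the idea of Karp and Luby (1983). The token construction adapts the reduction to paths with forbidden pairs of Gabow et al. (1976).

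In Section 3, the reweighting of defective states and the annealing come from Jerrum et al. (2004). The paired matroid, the transport argument, the adaptive order of exposure and the use of the chain restricted to transversals are as we remember them from OpenAI (2026). The case $k=0$ of Theorem 2 is thus an application of existing matroid methods. Our contributions are the extension to junctions, its limits, and the dichotomy.

## 7 Conclusions

We have shown that, in any finite program, explanations of bounded non-linearity can be optimised exactly, and counted and sampled approximately, in polynomial time. For closed classes of positive programs, five families of rules are the only obstacles to doing the same with all explanations.

The classification concerns additive costs and multiplicative weights. It does not cover classes that also constrain the rules $p\leftarrow q$, for instance by requiring a planar dependency graph. Another open question is whether sampling becomes fixed-parameter tractable when the parameter counts the recursive premises of all junctions in the program, rather than those used by one explanation.

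## References

Aguado, F., Cabalar, P., Muñiz, B., Pérez, G. and Vidal, C. 2025. Comparing non-minimal semantics for disjunction in Answer Set Programming. arXiv:2507.18198.

Aizenman, M. and Newman, C. M. 1984. Tree graph inequalities and critical behavior in percolation models. *Journal of Statistical Physics* 36.

Benjamini, I., Kesten, H., Peres, Y. and Schramm, O. 2004. Geometry of the uniform spanning forest: transitions in dimensions 4, 8, 12, …. *Annals of Mathematics* 160.

Brändén, P. and Huh, J. 2020. Lorentzian polynomials. *Annals of Mathematics* 192.

Cabalar, P. and Muñiz, B. 2023. Model explanation via support graphs. arXiv preprint, October 2023.

Calautti, M., Livshits, E., Pieris, A. and Schneider, M. 2023. The complexity of why-provenance for Datalog queries. arXiv:2303.12773.

Chickering, D. M. 1996. Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

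Dreyfus, S. E. and Wagner, R. A. 1971. The Steiner problem in graphs. *Networks* 1.

Edmonds, J. 1967. Optimum branchings. *Journal of Research of the National Bureau of Standards* 71B.

Edmonds, J. 1979. Matroid intersection. *Annals of Discrete Mathematics* 4.

Eiter, T., Geibinger, T. and Saribatur, Z. G. 2026. An XAI view on explainable ASP: methods, systems, and perspectives. arXiv:2601.14764.

Erdem, E. and Öztok, U. 2015. Generating explanations for biomedical queries. *Theory and Practice of Logic Programming* 15.

Erdős, P. and Rado, R. 1960. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35.

Fortune, S., Hopcroft, J. and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10.

Gabow, H. N., Maheshwari, S. N. and Osterweil, L. J. 1976. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2.

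Gaspers, S., Koivisto, M., Liedloff, M., Ordyniak, S. and Szeider, S. 2015. On finding optimal polytrees. *Theoretical Computer Science* 592.

Jerrum, M., Sinclair, A. and Vigoda, E. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM* 51.

Karp, R. M. and Luby, M. 1983. Monte-Carlo algorithms for enumeration and reliability problems. In *Proceedings of FOCS*.

Marx, D. 2010. Can you beat treewidth? *Theory of Computing* 6.

OpenAI 2026. Approximate counting of common bases of two matroids. Preprint, cited from memory.

Tutte, W. T. 1948. The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society* 44.

Wilson, D. B. 1996. Generating random spanning trees more quickly than the cover time. In *Proceedings of STOC*.

Zhao, D., Subotić, P. and Scholz, B. 2019. Provenance for large-scale Datalog. arXiv:1907.05045.
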